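\documentclass[aap,preprint]{imsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\startlocaldefs
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\normal}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\iid}{\stackrel{\text{i.i.d.}}{\sim}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{Dimension-independent MCMC from matrix-vector products, with second-order autoregressive proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{MCMC with second-order autoregressive proposals}

\begin{abstract}
Dimension-independent samplers for a change of measure from a Gaussian, such as the preconditioned Crank-Nicolson algorithm (pCN), require exact draws from that Gaussian. Langevin and Hamiltonian proposals require only products with its precision matrix, but they slow down as the dimension grows, even at fixed condition number $\kappa$. We show that a second-order autoregression has the advantages of both. For every target, it gives an exactly invariant chain that uses $\mathcal{O}(\sqrt{\kappa})$ products per iteration and whose integrated autocorrelation times are within a universal factor of those of pCN. For a centred Gaussian, two products per iteration suffice at the price of a factor $\kappa$. The dimension does not enter these bounds, and the order $\sqrt{\kappa}$ is optimal. The memory in the autoregression is necessary: no exact Markov chain on the original state space, Metropolis-Hastings or otherwise, is dimension independent with a bounded number of products per iteration.
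\end{abstract}

\end{frontmatter}

\section{Introduction}

We study Markov chain Monte Carlo (MCMC) for a target distribution on $\bbR^d$ of the form
\begin{equation}
\label{eq target}
	\pi(\dd x) \propto \exp(-\phi(x))\, \gamma(\dd x), \qquad \gamma = \normal(A^{-1}b,A^{-1}),
\end{equation}
where $A$ is symmetric and positive definite (s.p.d.). We suppose that one can evaluate $\phi$, draw standard normal vectors, and compute \emph{products} $v \mapsto Av$. The entries of $A$, a factorization of $A$, and exact solves with $A$ are not available. After rescaling, the spectrum of $A$ lies in a known interval $[1,\kappa]$. Preconditioning amounts to a change of coordinates and is treated in Section~\ref{sec precond}.

Norton and Fox \cite{NF} analyze Metropolis-Hastings (MH) algorithms for \eqref{eq target} whose proposal is a first-order autoregressive, or AR(1), process $y = Gx+g+\nu$ with Gaussian $\nu$. Their examples are of two kinds. The simplified Langevin algorithm (SLA), its multi-step version, and hybrid Monte Carlo (HMC) need only products. The equilibrium of the proposal then differs from $\gamma$, and correcting it costs a factor $d^{1/3}$ or $d^{1/4}$ even when $\kappa$ is bounded, as in \cite{RR1998,BPRSS}. The preconditioned Crank-Nicolson algorithm (pCN) \cite{CRSW} has proposal equilibrium $\gamma$ and mixes at a rate independent of $d$ \cite{HSV}. However, it needs an exact draw from $\normal(0,A^{-1})$ at every iteration. As \cite[\S 7]{NF} points out, this and the related requirements of other dimension-independent methods may be infeasible when $d$ is large.

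We ask whether this division remains when the autoregression has order two. Consider the AR(2) process
\begin{equation}
\label{eq ar2}
	u_{n+1} = u_n + \beta(u_n-u_{n-1}) - h(Au_n-b) + \sqrt{2h(1-\beta)}\,\xi_n ,
\end{equation}
where $\xi_n \iid \normal(0,I)$, $h>0$ and $0 \le \beta<1$. A step costs one product, and the state is a pair of vectors.

We find that the division disappears. Our main result, Theorem~\ref{thm compare}, shows that \eqref{eq ar2} can replace the exact Gaussian draws in pCN, and in any other sampler that uses such draws through a reversible update. The resulting chain has $\pi$ as an exact marginal of its invariant distribution. With $\lceil 2\sqrt\kappa \rceil+1$ products per draw, the integrated autocorrelation time $\tau$ of any function, and its value $\tau^*$ under exact draws, satisfy
$$
	\tfrac12(\tau^*+1) \le \tau+1 \le 2(\tau^*+1).
$$
With two products per draw the same holds with $\kappa$ in place of $2$. There is no assumption on $\phi$ or $d$, and spectral gaps transfer in the same way.

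Two lower bounds complete the picture. Theorem~\ref{thm nomemory} shows that an exact chain with state $x$ alone, and $N$ products per iteration, has a lag-one autocorrelation of at least $1-CN^2d^{-1/(4N+2)}$ on some Gaussian target with $\kappa=2$. So the obstacle met in \cite{NF} is the absence of memory, and no other choice of proposal or acceptance rule avoids it. Theorem~\ref{thm kappa} shows that order $\sqrt\kappa$ products per effective sample are needed in high dimension, however much memory is used.

Among exact chains that use only products, the closest earlier result that we know of is the bound of order $\sqrt\kappa\, d^{1/4}$, up to logarithms, for HMC on Gaussian targets \cite{AGS}. Higher-order proposals reduce the power of $d$ without removing it \cite{BPRSS,DRVZ}. Alternatively, each draw in pCN can be approximated by a polynomial in $A$ applied to white noise \cite{CS}. This changes the invariant distribution, and total variation error $\epsilon$ costs $\mathcal{O}(\sqrt\kappa\log(d/\epsilon))$ products per draw. The factor $\log d$ is unavoidable for a draw made from scratch \cite{Chewi}; see also \cite{ZS}. In our method it is paid once, during burn-in. Other samplers preserve $\gamma$ by using more information about $A$. The accelerated Gibbs samplers of Fox and Parker \cite{FP} are second-order recursions, but their noise covariance comes from a splitting of $A$, and the practical versions use its triangular parts. The implicit midpoint proposal \cite{Dobson} solves a system of equations at each step.

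Several ingredients are known. Without noise, \eqref{eq ar2} is the heavy-ball method \cite{Polyak}, and with noise it arises from splittings of kinetic Langevin dynamics, see e.g.\ \cite{BR}. Its midpoints have exactly the right equilibrium law. This fact is familiar in molecular dynamics as the exactness of the integrators of \cite{LM,GJF} for harmonic potentials, and we do not claim Theorem~\ref{thm equil} as new. Retaining and partly refreshing an auxiliary variable goes back to Horowitz \cite{Horowitz}, whose refreshment still uses an exact draw. Related comparisons of Markov chains are in \cite{AL,QJW}. Our lower bounds start from a variant of the reduction to block Krylov methods in \cite{Chewi}.

Section~\ref{sec equil} identifies the equilibrium of \eqref{eq ar2}, and Section~\ref{sec rate} computes its rate of convergence. Section~\ref{sec nongauss} treats non-Gaussian targets, and Section~\ref{sec lower} states the lower bounds. Examples and a discussion follow in Sections~\ref{sec examples} and \ref{sec discussion}. The longer proofs are in the appendix.

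\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\nrm{\cdot}$ for operator and $L^2$ norms. Eigenvalues of $A$ are denoted by $\lambda$. The letter $C$ stands for absolute constants. For a Markov kernel $K$ with a given invariant distribution, $\nrm{K}_0$ is its norm on square-integrable functions of mean zero, and $\gap(K) = 1-\nrm{K}_0$.

For a chain in equilibrium, a non-constant $f \in L^2(\pi)$ and $0<z<1$, put
$$
	\tau_z(f) = 1+2\sum_{n=1}^\infty z^n \Corr[f(x_0),f(x_n)].
$$
The integrated autocorrelation time is the limit as $z \uparrow 1$. Our bounds hold for every $z$, so we need not assume that the limit exists.

\section{Equilibrium distribution of an AR(2) process}
\label{sec equil}

We regard \eqref{eq ar2} as a Markov chain on pairs $(u,v) = (u_{n-1},u_n)$, with kernel $Q$. A pair can also be described by its \emph{midpoint} $\zeta = (u+v)/2$ and its \emph{increment} $p = v-u$. Throughout we assume that $h\kappa < 2(1+\beta)$.

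\begin{theorem}
\label{thm equil}
Let $\Pi$ be the distribution under which $\zeta$ and $p$ are independent, with
$$
	\zeta \sim \gamma, \qquad p \sim \normal\Big(0, \big(\tfrac{1+\beta}{2h}I - \tfrac14 A\big)^{-1}\Big).
$$
Then $\Pi$ is invariant for $Q$. If $(u_0,u_1) \sim \Pi$, then $(u_0,\dotsc,u_{L+1})$ has the same law as $(u_{L+1},\dotsc,u_0)$ for every $L$.
\end{theorem}

\begin{proof}
Since $u^TAv = \zeta^TA\zeta - \frac14 p^TAp$, the density of $\Pi$ is proportional to $\mathrm{e}^{-H}$, where
$$
	H(u,v) = \tfrac12 u^TAv - \tfrac12 b^T(u+v) + \tfrac{1+\beta}{4h}|v-u|^2 = H(v,u).
$$
Let $q(u,v;w)$ be the density of $u_{n+1}=w$ given $(u_{n-1},u_n)=(u,v)$. With $p' = w-v$ and $r = Av-b$,
\begin{align*}
	\log \frac{q(w,v;u)}{q(u,v;w)}
	&= \frac{|p'-\beta p+hr|^2 - |\beta p'-p+hr|^2}{4h(1-\beta)} \\
	&= \tfrac{1+\beta}{4h}(|p'|^2-|p|^2) + \tfrac12 r^T(p+p') = H(v,w)-H(u,v).
\end{align*}
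Hence $\mathrm{e}^{-H(u,v)}q(u,v;w) = \mathrm{e}^{-H(v,w)}q(w,v;u)$. Integrating over $u$ gives invariance, and applying the identity $L$ times reverses the path.
\end{proof}

The iterates $u_n$ do not have law $\gamma$, but in equilibrium all of the discretization error lies in the increment. The independence of $\zeta$ and $p$ will be essential. It lets us update the midpoint by any move that respects $\gamma$, while leaving the increment alone.

\section{Diagonalization and rate of convergence}
\label{sec rate}

Let $\rho_L = \nrm{Q^L}_0$. Diagonalizing $A$, for the analysis only, gives $\rho_L$ exactly. A continuous-time analogue is in \cite{GM}. Define polynomials in $\lambda$ by
$$
	c_0 = 0, \qquad c_1 = 1, \qquad c_{j+1} = (1+\beta-h\lambda)c_j - \beta c_{j-1}.
$$

\begin{theorem}
\label{thm rate}
Let $L\ge1$, and let $c_*$ be the maximum of $(1-\beta)|c_L(\lambda)|$ over the eigenvalues of $A$. Then
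$$
	\rho_L = \tfrac12 c_* + \big(\tfrac14 c_*^2 + \beta^L\big)^{1/2}.
$$
The same is true for any number of independent copies of the process, run jointly.
\end{theorem}

\begin{proof}
Expand $\zeta$ and $p$ in eigenvectors of $A$, and centre and scale the coordinates so that $\Pi$ is standard normal. A step then multiplies the state by a block diagonal matrix $G$ and adds independent centred Gaussian noise. Substituting $u_n = \zeta+p/2$ in \eqref{eq ar2} shows that the block for the eigenvalue $\lambda$ is
$$
	G_\lambda = \begin{bmatrix} 1-a & e \\ -e & \beta-a \end{bmatrix}, \qquad a = \tfrac12 h\lambda, \quad e = \sqrt{a(1+\beta-a)}.
$$
States $L$ steps apart are jointly normal with cross-covariance $G^L$. By a singular value decomposition they split into independent bivariate normal pairs, whose correlations are the singular values of $G^L$. Expansion in Hermite polynomials then gives $\rho_L = \nrm{G^L}$. Independent copies only repeat the blocks.

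The matrix $G_\lambda$ has trace $1+\beta-h\lambda$ and determinant $\beta$. By the Cayley-Hamilton theorem, $B := G_\lambda^L = c_LG_\lambda - \beta c_{L-1}I$. The singular values $\sigma_1 \ge \sigma_2$ of $B$ satisfy $\sigma_1\sigma_2 = \det B = \beta^L$, and therefore
$$
	(\sigma_1-\sigma_2)^2 = (B_{11}-B_{22})^2 + (B_{12}+B_{21})^2 = (1-\beta)^2c_L^2 .
$$
Solving for $\sigma_1$ gives the result.
\end{proof}

\begin{corollary}
\label{cor tuning}
{\rm (a)} If $\beta = 0$ and $h = 2/(\kappa+1)$, then $\rho_L \le \big(\frac{\kappa-1}{\kappa+1}\big)^{L-1}$.

{\rm (b)} If $\beta = r^2$ and $h = (1-r)^2$, where $r = \frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, then
$$
	\rho_L \le (1+4L/\sqrt\kappa)\, r^{L-1}.
$$
In particular, $\rho_L \le 1/4$ when $L \ge 2\sqrt\kappa+1$.
\end{corollary}

\begin{proof}
In (a), $c_L = (1-h\lambda)^{L-1}$. In (b), $|1+\beta-h\lambda| \le 2r$ on $[1,\kappa]$. Both characteristic roots of the recurrence therefore have modulus $r$, and $|c_L| \le Lr^{L-1}$. Now use $\rho_L \le c_*+r^L$ and $1-r^2 \le 4/\sqrt\kappa$. For the last claim put $t = 2(L-1)/\sqrt\kappa \ge 4$. Since $r \le \mathrm{e}^{-2/\sqrt\kappa}$ and $L \le \frac32(L-1)$, the bound is at most $(1+3t)\mathrm{e}^{-t} \le 13\mathrm{e}^{-4} < 1/4$.
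\end{proof}

The factor $r$ is the convergence factor of Chebyshev iteration for $Ax=b$. The dimension appears only in burn-in. In the coordinates of the proof of Theorem~\ref{thm rate}, the law after $n$ steps from a point $\omega$ is $\normal(G^n\omega, I-G^n(G^n)^T)$. When $\rho_n \le 1/2$, its relative entropy with respect to $\Pi$ is at most $\frac12\rho_n^2|\omega|^2 + d\rho_n^4$.

\section{Non-Gaussian targets}
\label{sec nongauss}

\subsection{Accepting or rejecting at the midpoint}

The most direct use of \eqref{eq ar2} is as a multi-step proposal on pairs:
\begin{equation}
\label{MH mid}
\begin{split}
	\mbox{Target:} & \quad \bar\pi \propto \exp(-\phi(\zeta))\,\Pi, \\
	\mbox{Proposal:} & \quad \mbox{from $(u_0,u_1)$ take $L$ steps, and propose $(u_{L+1},u_L)$.}
\end{split}
\end{equation}
Under $\bar\pi$ the midpoint has law $\pi$. By Theorem~\ref{thm equil} the proposal is $\Pi$-reversible. The MH acceptance probability is thus $1 \wedge \exp(\phi(\zeta)-\phi(\zeta'))$, where $\zeta'$ is the proposed midpoint. As for pCN, it does not involve $A$.

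\begin{theorem}
\label{thm mid}
If $|\phi| \le M$, then the kernel $K$ of Algorithm~\eqref{MH mid} satisfies $\gap(K) \ge \mathrm{e}^{-2M}(1-\rho_L)$.
\end{theorem}

\begin{proof}
We use the usual bounded perturbation argument, see e.g.\ \cite[Thm.~1]{KR}. Let $\tilde Q$ be the proposal kernel and $w = \dd\bar\pi/\dd\Pi$. Reversing a pair preserves $\Pi$, so $\nrm{\tilde Q}_0 = \rho_L$. In equilibrium, accepted moves from $\omega$ to $\omega'$ occur with measure $(w(\omega)\wedge w(\omega'))\,\Pi(\dd\omega)\tilde Q(\omega,\dd\omega')$. Integrating $\frac12(f(\omega)\mp f(\omega'))^2$ gives, for either sign,
\begin{align*}
	\langle f,(I \mp K)f\rangle_{\bar\pi} &\ge (\inf w)\, \langle f,(I \mp \tilde Q)f\rangle_\Pi \\
	&\ge (\inf w)(1-\rho_L)\Var_\Pi[f] \ge \frac{\inf w}{\sup w}(1-\rho_L)\Var_{\bar\pi}[f]. \qedhere
\end{align*}
\end{proof}

\subsection{Comparison with exact draws for an arbitrary target}

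For a general $\phi$ we use \eqref{eq ar2} as the source of Gaussian draws in an existing sampler. Let $W$ be a Markov kernel on $(x,\zeta_1,\dotsc,\zeta_J)$ that is reversible with respect to $\pi \otimes \gamma^{\otimes J}$. The \emph{ideal sampler} draws $\zeta_1,\dotsc,\zeta_J \iid \gamma$ afresh, applies $W$, and keeps only $x$. Denote its kernel by $P$ and its autocorrelation times by $\tau_z^*$. Section~\ref{sec pcn} writes pCN in this form.

The corresponding \emph{AR(2) sampler} has state $(x,\zeta_1,p_1,\dotsc,\zeta_J,p_J)$. One iteration is as follows.
\begin{enumerate}
\item Advance each pair $(\zeta_j,p_j)$ independently by $L$ steps of \eqref{eq ar2}.
\item Apply $W$ to $(x,\zeta_1,\dotsc,\zeta_J)$, leaving the increments $p_j$ unchanged.
\end{enumerate}
The values of $\zeta_j$ returned by $W$ are retained, and the next iteration continues from them.

\begin{theorem}
\label{thm compare}
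For any $\pi$ and $W$ as above, the AR(2) sampler leaves $\pi\otimes\Pi^{\otimes J}$ invariant. Suppose that $\rho_L \le \rho$, where $0<\rho<1$.

{\rm (a)} For every non-constant $f \in L^2(\pi)$ and every $0<z<1$,
$$
	\frac{1-\rho}{1+\rho} \le \frac{\tau_z(f)+1}{\tau_z^*(f)+1} \le \frac{1+\rho}{1-\rho}.
$$

{\rm (b)} The kernel $K$ of the AR(2) sampler satisfies
$$
	\nrm{K^n}_0 \le \big(1-\tfrac13(1-\rho)\gap(P)\big)^{n-1}, \qquad n \ge 1.
$$
\end{theorem}

The proof is in the appendix. By Corollary~\ref{cor tuning}, the factor $(1+\rho)/(1-\rho)$ is at most $\kappa$ for $L=2$, at most $2$ for $L = \lceil 2\sqrt\kappa\rceil+1$, and at most $1+\epsilon$ for $L = \mathcal{O}(\sqrt\kappa\log(2/\epsilon))$. The choice of $L$ affects efficiency only. It has no effect on the invariant distribution.

\section{Lower bounds}
\label{sec lower}

In this section $b=0$ and $\phi=0$. An \emph{$N$-product algorithm}, $N \ge 1$, chooses vectors $v_1,\dotsc,v_N$ in turn, receives $Av_1,\dotsc,Av_N$, and returns one or more vectors. Each choice and each output may be any measurable function of the input, a random seed, and the products received so far. All other computation is free.

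\subsection{Chains without memory}

\begin{theorem}
\label{thm nomemory}
Suppose that an $N$-product algorithm maps an input $x \sim \normal(0,A^{-1})$ to an output $y \sim \normal(0,A^{-1})$, for every s.p.d.\ $A$ with spectrum in $[1,2]$. Then there is such an $A$, with a unit eigenvector $q$, for which $f(x) = \cos(q^TA^{1/2}x)$ satisfies
$$
	\Corr[f(x),f(y)] \ge 1 - CN^2d^{-1/(4N+2)}.
$$
\end{theorem}

An even function is used because the move $y=-x$ is exact and free. The theorem does not assume reversibility. It shows that the gap of the chain tends to zero polynomially in $d$ when $N$ is fixed, and that a gap bounded away from zero needs $N$ at least of order $\log d/\log\log d$.

In contrast, Corollary~\ref{cor tuning}(a) gives $\rho_2 \le 1/3$ for the same matrices. Given the single extra vector $p$, which is independent of the current sample, two products produce another exact sample with $|\Corr[f(x),f(y)]| \le 1/3$ for every $f$ and every $d$.

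\subsection{Dependence on the condition number}

The average of $(q^Ty)^2$ over $n$ independent draws $y \sim \normal(0,A^{-1})$ estimates $q^TA^{-1}q$ with relative mean squared error $2/n$. The next theorem bounds the cost of matching this accuracy. It assumes neither exactness nor a Markov structure.

\begin{theorem}
\label{thm kappa}
Let $\kappa \ge 240$ and $n \ge 40$. Suppose that an $N$-product algorithm with no input returns $y_1,\dotsc,y_m$ such that
\begin{equation}
\label{eq ess}
	\E\bigg[\bigg(\frac1m\sum_{t=1}^m \frac{(q^Ty_t)^2}{q^TA^{-1}q} - 1\bigg)^2\bigg] \le \frac2n
\end{equation}
for every $q \ne 0$ and every s.p.d.\ $A$ with spectrum in $[1,\kappa]$. If $d \ge C(N+m)^4$, then $N \ge n\sqrt\kappa/C$.
\end{theorem}

The process \eqref{eq ar2} attains this order. Start it at zero, tune it as in Corollary~\ref{cor tuning}(b), and record a midpoint $y_t$ every $\lceil 2\sqrt\kappa\rceil+1$ steps. The centred Gaussian variables $q^Ty_t/(q^TA^{-1}q)^{1/2}$ have variances in $[1-16^{-t},1]$, and covariances at lag $j$ bounded in modulus by $4^{-j}$. The left side of \eqref{eq ess} is then at most $3/m$, so $m=2n$ suffices.

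\section{Examples}
\label{sec examples}

\subsection{Preconditioned Crank-Nicolson}
\label{sec pcn}

First let $b=0$, and fix $0 \le c<1$ and $s = \sqrt{1-c^2}$. Take $J=1$, and let $W$ propose
$$
	(x',\zeta') = (cx+s\zeta,\; sx-c\zeta)
$$
and accept both components with probability $1\wedge\exp(\phi(x)-\phi(x'))$. The map is an involution that preserves $\gamma\otimes\gamma$, so $W$ is reversible for $\pi\otimes\gamma$ \cite{Tierney}. The ideal sampler is pCN.

When $b \ne 0$, pCN also needs the mean $A^{-1}b$. This solve can be avoided by taking $J=2$. Choose a unit vector $w = (w_0,w_1,w_2)$ with $w_0+w_1+w_2=0$ and $1-2w_0^2=c$. Propose the result of applying the reflection $I-2ww^T$ to the triple $(x,\zeta_1,\zeta_2)$, and use the same acceptance probability. The reflection fixes $(1,1,1)$, so it preserves $\gamma^{\otimes3}$. With fresh $\zeta_1,\zeta_2$ we have
$$
	x' = cx - 2w_0(w_1\zeta_1+w_2\zeta_2) \sim \normal\big(cx+(1-c)A^{-1}b,\; s^2A^{-1}\big),
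$$
which is again the pCN proposal.

By Theorem~\ref{thm compare}, every spectral gap bound for pCN therefore holds, up to a constant, for a chain that uses $\mathcal{O}(\sqrt\kappa)$ products and one evaluation of $\phi$ per iteration. This includes the dimension-independent bounds of \cite[Thm.~2.15]{HSV} for locally Lipschitz potentials and \cite[Thm.~5]{KR} for quasiconvex ones. Elliptical slice sampling \cite{MAM} is a reversible update of $(x,\zeta)$ along rotations, so Theorem~\ref{thm compare} applies to it as well.

\subsection{Multi-step Langevin proposals}

For $\beta=0$, \eqref{eq ar2} is the SLA proposal chain with time step $2h$. Its equilibrium precision matrix is $A-\frac h2A^2$. Multi-step SLA applies the MH correction to the last iterate, which forces $h$ to be of order $d^{-1/3}$ when $\kappa$ and $L$ are fixed \cite[Thm.~6.4]{NF}. Algorithm~\eqref{MH mid} takes the same steps, but applies the correction to the average of the last two iterates. The step size can then be $h = 2/(\kappa+1)$ in every dimension. For $L=2$ and $|\phi| \le M$, Theorem~\ref{thm mid} gives a gap of at least $2\mathrm{e}^{-2M}/(\kappa+1)$.

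\subsection{Preconditioning}
\label{sec precond}

Suppose that we can multiply by an s.p.d.\ matrix $V$ and draw from $\normal(0,V)$. In \eqref{eq ar2}, replace $Au_n-b$ by $V(Au_n-b)$ and take $\xi_n \iid \normal(0,V)$. In the coordinates $V^{-1/2}u$ this is \eqref{eq ar2} for the matrix $V^{1/2}AV^{1/2}$. Sections~\ref{sec equil}--\ref{sec nongauss} therefore hold with $\kappa$ the condition number of $VA$.

For Langevin and Hamiltonian proposals, \cite{NF} finds that $V$ should minimize a $6$-norm or a $4$-norm of the square roots of the eigenvalues of $VA$. Here the criterion is the condition number, as it is for solving $Ax=b$. Table~\ref{tab cost} compares the resulting costs.

\begin{table}
\begin{tabular}{|l|c|c|}
\hline
Method & Exact & Order of number of products \\
\hline \hline
SLA \cite[Thm.~6.2]{NF} & yes & $d^{2\alpha+1/3}$ \\ \hline
HMC \cite[Thm.~6.7]{NF} & yes & $d^{\alpha+1/4}$ \\ \hline
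pCN with polynomial draws of error $\epsilon$ & no & $d^\alpha\log(d/\epsilon)$ \\ \hline
AR(2) sampler & yes & $d^\alpha$ \\ \hline
\end{tabular}
\caption{Cost of moving by one standard deviation in the slowest direction, for a Gaussian target, when the $i$th eigenvalue of $VA$ is of order $i^{2\alpha}$.}
\label{tab cost}
\end{table}

For instance, let $A$ be a finite element discretization of a second-order elliptic operator on a uniformly refined mesh. The additive multilevel preconditioner \cite{BPX,DK} has the form $V = \sum_l B_lB_l^T$, and its condition number is bounded under refinement. A draw from $\normal(0,V)$ is $\sum_l B_l\xi_l$ with independent standard normal $\xi_l$. The AR(2) sampler then matches pCN with a number of operator applications per iteration that does not depend on the mesh.

\section{Discussion}
\label{sec discussion}

An AR(1) proposal must have nearly the right equilibrium in all $d$ directions at once, and a bounded number of products cannot achieve this. An AR(2) proposal places its error in an independent auxiliary vector, where it needs no correction. As a result, a spectrally equivalent preconditioner is enough for exact dimension-independent sampling. The recursion acts only on the Gaussian part of the target, so the failure of heavy-ball acceleration for general convex potentials \cite{BR} does not arise.

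The results have some limits. Validity requires an upper bound on the spectrum of $A$, although the lower bound affects only speed. The law of the increment depends on $A$, so models in which $A$ varies with a hyperparameter need further work. Function-space Langevin and Hamiltonian methods also apply $A^{-1}$ to $\nabla\phi$, and Theorem~\ref{thm compare} removes only their Gaussian draws. Finally, we do not claim that the exponent $1/(4N+2)$ in Theorem~\ref{thm nomemory} is sharp.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem \protect\ref{thm compare}}

Let $R$ be the kernel of Step 1, and write $W$ also for the kernel of Step 2, so that $K=RW$. By Theorem~\ref{thm equil}, $R$ preserves $\pi\otimes\Pi^{\otimes J}$. Under this distribution the increments are independent of $(x,\zeta_1,\dotsc,\zeta_J) \sim \pi\otimes\gamma^{\otimes J}$. Hence $W$ is reversible for it, and invariance follows.

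We work with real functions of mean zero in $L^2(\pi\otimes\Pi^{\otimes J})$. Decompose $g = g_0+g_1$ orthogonally, where $g_0 = \E[g \mid x]$. Theorem~\ref{thm rate}, applied for each fixed $x$, gives
\begin{equation}
\label{eq R}
	(Rg)_0 = g_0, \qquad \nrm{(Rg)_1} \le \rho\nrm{g_1}.
\end{equation}
The operator $W$ is a self-adjoint contraction, and $Pg = (Wg)_0$ whenever $g=g_0$.

\begin{proof}[Proof of (a)]
Let $f=f_0$ have mean zero and norm one. Put $D = I-zW$, so that $(1-z)I \le D \le 2I$. Define the inner product $[g,g'] = \langle g,Dg'\rangle$, with norm $\nrm{\cdot}_D$. Let
$$
	g = (I-zRW)^{-1}f, \quad g^* = (I-zP)^{-1}f, \quad s = \langle f,g\rangle, \quad s^* = \langle f,g^*\rangle .
$$
Then $\tau_z(f)+1 = 2s$ and $\tau_z^*(f)+1 = 2s^*>0$.

The equation for $g$ reads $g = f+R(g-Dg)$. By \eqref{eq R},
$$
	(Dg)_0 = f, \qquad \nrm{g_1} \le \rho\nrm{(g-Dg)_1} \le \rho\nrm{g_1-Dg}.
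$$
Also $(Dg^*)_0=f$, and $g^*$ is a function of $x$ alone. Hence
\begin{equation}
\label{eq s}
	s = [g,g_0] = [g^*,g_0], \qquad s^* = [g^*,g^*] = [g,g^*].
\end{equation}
Since $D^2 \le 2D$,
$$
	\nrm{g_1-Dg}^2 \le \nrm{g_1}^2 - 2[g,g_1] + 2[g,g] = \nrm{g_1}^2+2s .
$$
So $(1-\rho^2)\nrm{g_1}^2 \le 2\rho^2s$, and in particular $s \ge 0$. It follows that
$$
	\nrm{g-g_0}_D^2 \le 2\nrm{g_1}^2 \le \frac{4\rho^2s}{1-\rho^2}, \qquad
	\nrm{g+g_0}_D^2 = \nrm{g-g_0}_D^2+4s \le \frac{4s}{1-\rho^2}.
$$
By the triangle inequality, $\nrm{g}_D$ and $\nrm{g_0}_D$ are both at most $\sqrt{\theta s}$, where $\theta = (1+\rho)/(1-\rho)$. The Cauchy-Schwarz inequality in \eqref{eq s} now shows that $s$ and $s^*$ are both at most $\sqrt{\theta ss^*}$. Thus $\theta^{-1} \le s/s^* \le \theta$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $Sg = g_0+\sqrt\rho\,g_1$. By \eqref{eq R}, $U = S^{-1}RS^{-1}$ is a contraction. Since $K^n = SU(SWS\,U)^{n-1}SW$, we have $\nrm{K^n}_0 \le \nrm{SWS}_0^{n-1}$, and $SWS$ is self-adjoint.

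Fix a sign, and let $\mathcal{E}(g) = \langle g,(I\mp W)g\rangle$, so that $0 \le \mathcal{E}(g) \le 2\nrm{g}^2$. Then
$$
	\Delta := \langle g,(I\mp SWS)g\rangle = \mathcal{E}(Sg) + (1-\rho)\nrm{g_1}^2 .
$$
By the triangle and Cauchy-Schwarz inequalities,
$$
	\gap(P)\nrm{g_0}^2 \le \mathcal{E}(g_0) \le \Big(\mathcal{E}(Sg)^{1/2}+\sqrt{2\rho}\,\nrm{g_1}\Big)^2 \le \frac{1+\rho}{1-\rho}\,\Delta .
$$
Also $\gap(P)\nrm{g_1}^2 \le \Delta/(1-\rho)$. Adding the two bounds gives $\Delta \ge \frac13(1-\rho)\gap(P)\nrm{g}^2$ for both signs, as required.
\end{proof}

\subsection{Proof of Theorem \protect\ref{thm nomemory}}

We need the following version of the block Krylov reduction of \cite{Chewi}. It allows an exact sample as input, and it controls the degrees of all minors.

\begin{lemma}
\label{lem krylov}
Let $\Lambda$ be a positive diagonal matrix, let $O$ be a uniformly random orthogonal matrix, and let $\xi_0 \sim \normal(0,I)$ be independent of $O$. Run an $N$-product algorithm with $A = O^T\Lambda O$ and input $x = O^T\Lambda^{-1/2}\xi_0$, and let $y_1,\dotsc,y_m$ be its outputs. On an extended probability space there are $\xi_1,\dotsc,\xi_{N+m} \iid \normal(0,I)$, independent of $\xi_0$, and random polynomials $P_{lt}$ such that
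$$
	Oy_t = P_{0t}(\Lambda)\Lambda^{-1/2}\xi_0 + \sum_{l=1}^{N+m} P_{lt}(\Lambda)\xi_l, \qquad t=1,\dotsc,m .
$$
Every minor of the matrix $(P_{lt})$, and in particular every entry, has degree at most $N$. If the algorithm has no input, we can take $P_{0t}=0$.
\end{lemma}

\begin{proof}
Condition on $\xi_0$ and the seed, and reveal $O$ gradually. First reveal $O^T\Lambda^{-1/2}\xi_0$. For each product, reveal $Ov_i$ and then $O^T(\Lambda Ov_i) = Av_i$. Finally reveal $Oy_1,\dotsc,Oy_m$. Each time, $O$ or $O^T$ is applied to a vector that is already determined. By invariance of Haar measure, at each stage $O$ is known on a subspace $F$, and is conditionally uniform among the orthogonal matrices with that restriction.

Consider one of the $N+m$ stages at which some $Ov$ is revealed, and let $\xi'$ be a fresh standard normal vector. If $v \in F$, put $\xi=\xi'$. Otherwise $Ov \in OF+\bbR e$, where $e$ is the normalized component of $Ov$ orthogonal to $OF$. The vector $e$ is conditionally uniform on the unit sphere of $(OF)^\perp$. Define $\xi$ by keeping the component of $\xi'$ in $OF$, and turning its other component into the direction $e$. In both cases $\xi$ is standard normal and independent of the past, and $Ov \in OF+\bbR\xi$. This defines $\xi_1,\dotsc,\xi_{N+m}$.

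For a vector of polynomials $a = (a_0,\dotsc,a_{N+m})$, let
$$
	\Psi(a) = a_0(\Lambda)\Lambda^{-1/2}\xi_0+\sum_{l\ge1}a_l(\Lambda)\xi_l .
$$
Let $\mathcal{K}_0$ be the space of constant vectors. Suppose that $OF \subset \Psi(\mathcal{K}_{i-1})$ before product $i$, as is true for $i=1$. Then $Ov_i = \Psi(a^{(i)})$ for some $a^{(i)} \in \mathcal{K}_{i-1}$. After the product, $OF \subset \Psi(\mathcal{K}_i)$, where $\mathcal{K}_i = \mathcal{K}_{i-1}+\bbR\,\lambda a^{(i)}$. In the same way, each $Oy_t$ lies in $\Psi(\mathcal{K}_N)$.

Now expand, by multilinearity, a minor whose columns lie in $\mathcal{K}_i$. Terms that contain the column $\lambda a^{(i)}$ twice vanish. Each remaining term is a multiple of $1$ or $\lambda$ times a minor with columns in $\mathcal{K}_{i-1}$. By induction the degree is at most $i$. If there is no input, omit the first stage and the coordinate $a_0$.
\end{proof}

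For an eigenvalue $\lambda_j$ of $\Lambda$ with multiplicity $d_j$, let $\Xi_j$ be the matrix whose columns are the restrictions of the $\xi_l$ to that eigenspace. If it has $k$ columns, then computing the expected squared Frobenius norm gives
\begin{equation}
\label{eq gram}
	\E\big[\nrm{d_j^{-1}\Xi_j^T\Xi_j-I}^2\big] \le k(k+1)/d_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm nomemory}]
Let $n=2N+1$. If $d \le n$, then $d^{-1/(2n)} \ge 1/2$ and the claim is trivial. Otherwise let $\Lambda$ have eigenvalues $\lambda_j = \frac32+\frac12\cos(j\pi/n)$, $j=0,\dotsc,n$, with multiplicities $d_j \ge d/(2n+2)$. Apply Lemma~\ref{lem krylov} with $m=1$, and write $P_l = P_{l1}$.

Let $X = \Lambda^{1/2}Ox = \xi_0$ and $Y = \Lambda^{1/2}Oy$. Given $O$, the input has law $\normal(0,A^{-1})$, so $Y$ is standard normal by hypothesis. Its restriction to eigenspace $j$ is $Y^{(j)} = \Xi_ja(\lambda_j)$, where
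$$
	a(\lambda) = \big(P_0(\lambda),\sqrt\lambda P_1(\lambda),\dotsc,\sqrt\lambda P_{N+1}(\lambda)\big)^T .
$$
The function
$$
	D(\lambda) = |a(\lambda)|^2-1 = P_0(\lambda)^2+\lambda\sum_{l\ge1}P_l(\lambda)^2-1
$$
is a polynomial of degree at most $n$.

Let $\epsilon$ be the largest of the quantities $\nrm{d_j^{-1}\Xi_j^T\Xi_j-I}$ and $\big|d_j^{-1}|Y^{(j)}|^2-1\big|$, and put $\delta = (4\epsilon)^{1/n}$. By \eqref{eq gram}, and the same bound with $k=1$ for $Y^{(j)}$, we have $\E[\epsilon^2] \le CN^4/d$. Jensen's inequality gives
\begin{equation}
\label{eq delta}
	\E[\delta] \le (CN^4/d)^{1/(2n)} \le Cd^{-1/(4N+2)}.
\end{equation}

Suppose first that $\delta \le 1/24$. Then $\epsilon \le 1/2$, and $|a(\lambda_j)|^2$ lies between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$. Thus $|D(\lambda_j)| \le 4\epsilon = \delta^n$. Expand $D$ in the Chebyshev polynomials $T_k(2\lambda-3)$, $k \le n$. By the discrete cosine formula at the nodes $\lambda_j$, each coefficient is at most $2\delta^n$ in modulus. Since $|T_k(t)| \le \max\{1,2|t|\}^k$ and $2(n+1) \le 2^n$, for every $\ell \ge 3$ we obtain
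$$
	|D(\lambda)| \le (8\ell\delta)^n, \qquad 0 \le \lambda \le \ell .
$$
Taking $\ell=3$ gives $|P_0(0)^2-1| \le 24\delta$. Hence $|P_0(0)-\sigma| \le 24\delta$ for some sign $\sigma$. Taking $\ell = 1/(8\delta)$ gives $P_0^2 \le 1+D \le 2$ on $[0,\ell]$. By Markov's inequality for polynomials, $|P_0'| \le 2\sqrt2N^2/\ell \le 23N^2\delta$ on that interval. So $|P_0(\lambda_j)-\sigma| \le 70N^2\delta$. With $e_0 = (1,0,\dotsc,0)^T$,
$$
	|a(\lambda_j)-\sigma e_0|^2 = D(\lambda_j)+2\big(1-\sigma P_0(\lambda_j)\big) \le 141N^2\delta .
$$
As $X^{(j)} = \Xi_je_0$ and $\nrm{\Xi_j}^2 \le \frac32d_j$, it follows that $|Y-\sigma X|^2 \le 212N^2\delta d$. The cosine is even and $1$-Lipschitz, so
$$
	\frac1d\sum_{i=1}^d(\cos Y_i-\cos X_i)^2 \le 212N^2\delta .
$$
This also holds when $\delta>1/24$, because the left side is at most $4$.

Take expectations and use \eqref{eq delta}. For some $i$ and some fixed value of $O$, the mean of $(\cos Y_i-\cos X_i)^2$ is at most $CN^2d^{-1/(4N+2)}$. Let $q$ be the $i$th column of $O^T$, so that $\cos X_i = f(x)$ and $\cos Y_i = f(y)$. These two variables have the same law, whose variance is a positive absolute constant. The result follows.
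\end{proof}

\subsection{Proof of Theorem \protect\ref{thm kappa}}

\begin{proof}
Let $\psi(z) = \frac12(\kappa+120)-\frac14(\kappa-120)(z+1/z)$, which maps the unit circle onto $[120,\kappa]$. Define $\eta>0$ by $\psi(\mathrm{e}^{-\eta})=1$. Then $\cosh\eta = 1+238/(\kappa-120)$, so $\eta \le 31/\sqrt\kappa$. Let $\mu$ be the image under $\psi$ of the Poisson measure on the unit circle for the point $\mathrm{e}^{-\eta}$. If $F$ is a polynomial of degree at most $2N$, then $z^{2N}F(\psi(z))$ is a polynomial in $z$. The logarithm of its modulus is subharmonic, and therefore
\begin{equation}
\label{eq subh}
	\log|F(1)| \le 2N\eta+\int\log|F|\,\dd\mu .
\end{equation}

Let $\lambda_1,\dotsc,\lambda_{N+1} \in [120,\kappa]$ and $\mu_1,\dotsc,\mu_{N+1}>0$ be the nodes and weights of Gauss quadrature for $\mu$, which is exact up to degree $2N+1$. Put $\lambda_0=1$. Let $\Lambda$ have these $N+2$ eigenvalues, with multiplicities $d_j \ge d/(2N+4)$. For $C$ large enough, $d_j \ge 4m$. Apply Lemma~\ref{lem krylov} with no input, and define
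$$
	\mathcal{P} = (P_{lt})_{l,t\ge1}, \qquad B(\lambda) = m^{-1}\mathcal{P}(\lambda)\mathcal{P}(\lambda)^T .
$$
The compression of $m^{-1}\sum_t(Oy_t)(Oy_t)^T$ to eigenspace $j$ is $d_jS_j$, where
$$
	S_j = d_j^{-1}\Xi_jB(\lambda_j)\Xi_j^T .
$$

Let $q$ be uniform on the unit sphere of that eigenspace. For fixed $S_j$, the variable $d_jq^TS_jq$ has mean $\tr S_j$ and variance
$$
	\frac{2d_j}{d_j+2}\Big(\tr (S_j^2)-\frac{(\tr S_j)^2}{d_j}\Big) \ge \tr (S_j^2) .
$$
The inequality holds because $S_j$ has rank at most $m \le d_j/4$. Averaging \eqref{eq ess} over the directions $O^Tq$, and then over $O$, gives
$$
	\E\big[(\lambda_j\tr S_j-1)^2\big]+\lambda_j^2\,\E\big[\tr (S_j^2)\big] \le 2/n .
$$
In particular, $\E[\tr S_j] \le 2/\lambda_j \le 1/60$ for $j \ge 1$. By Markov's inequality, \eqref{eq gram} and $n\ge40$, each of the four events
\begin{gather*}
	\tr S_0 \ge \tfrac12, \qquad \tr (S_0^2) \le \tfrac{10}{n}, \qquad \sum_{j\ge1}\mu_j\tr S_j \le \tfrac1{12}, \\
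	\max_j\nrm{d_j^{-1}\Xi_j^T\Xi_j-I} \le \tfrac12
\end{gather*}
fails with probability at most $1/5$, provided $C$ is large enough. Fix an outcome for which all four hold.

The nonzero eigenvalues of $S_j$ are those of $B(\lambda_j)^{1/2}(d_j^{-1}\Xi_j^T\Xi_j)B(\lambda_j)^{1/2}$. This matrix lies between $\frac12B(\lambda_j)$ and $\frac32B(\lambda_j)$. Also, $\tr B$ has degree at most $2N$, so the quadrature is exact for it. Hence
$$
	\tr B(1) \ge \tfrac13, \qquad \tr (B(1)^2) \le \tfrac{40}{n}, \qquad \int\tr B\,\dd\mu \le \tfrac16 .
$$

For $s>0$ let $F = \det(I+sB)$. By the Cauchy-Binet formula, $F$ is a linear combination of $1$ and squares of minors of $\mathcal{P}$. By Lemma~\ref{lem krylov} it has degree at most $2N$. Since $t-t^2/2 \le \log(1+t) \le t$ for $t \ge 0$, \eqref{eq subh} gives
$$
	\frac s3-\frac{20s^2}{n} \le \log F(1) \le 2N\eta+\frac s6 .
$$
With $s=n/240$ this is $2N\eta \ge n/2880$. The result follows from $\eta \le 31/\sqrt\kappa$.
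\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} Andrieu, C. and Livingstone, S. (2021). Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} \textbf{49} 1958--1981.

\bibitem{AGS} Apers, S., Gribling, S. and Szil\'agyi, D. (2022). Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771.

\bibitem{BPRSS} Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} \textbf{19} 1501--1534.

\bibitem{BR} Bou-Rabee, N. (2026). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

\bibitem{BPX} Bramble, J. H., Pasciak, J. E. and Xu, J. (1990). Parallel multilevel preconditioners. \emph{Math. Comp.} \textbf{55} 1--22.

\bibitem{Chewi} Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

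\bibitem{CS} Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. \emph{SIAM J. Sci. Comput.} \textbf{36} A588--A608.

\bibitem{CRSW} Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013). MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.} \textbf{28} 424--446.

\bibitem{DK} Dahmen, W. and Kunoth, A. (1992). Multilevel preconditioning. \emph{Numer. Math.} \textbf{63} 315--344.

\bibitem{Dobson} Dobson, P., Harrison, A., Klatzer, T., Roberts, G. O., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727.

\bibitem{DRVZ} Durmus, A., Roberts, G. O., Vilmart, G. and Zygalakis, K. C. (2017). Fast Langevin based algorithm for MCMC in high dimensions. \emph{Ann. Appl. Probab.} \textbf{27} 2195--2237.

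\bibitem{FP} Fox, C. and Parker, A. (2017). Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. \emph{Bernoulli} \textbf{23} 3711--3743.

\bibitem{GM} Gadat, S. and Miclo, L. (2013). Spectral decompositions and $L^2$-operator norms of toy hypocoercive semi-groups. \emph{Kinet. Relat. Models} \textbf{6} 317--372.

\bibitem{GJF} Gr{\o}nbech-Jensen, N. and Farago, O. (2013). A simple and effective Verlet-type algorithm for simulating Langevin dynamics. \emph{Mol. Phys.} \textbf{111} 983--991.

\bibitem{HSV} Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014). Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} \textbf{24} 2455--2490.

\bibitem{Horowitz} Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B} \textbf{268} 247--252.

\bibitem{KR} Kim, M. and Rao, V. (2026). Spectral gap inheritance for Metropolis--Hastings with reversible proposals. arXiv:2611.02381.

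\bibitem{LM} Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. \emph{Appl. Math. Res. Express} \textbf{2013} 34--56.

\bibitem{MAM} Murray, I., Adams, R. P. and MacKay, D. J. C. (2010). Elliptical slice sampling. In \emph{Proc. AISTATS} 541--548.

\bibitem{NF} Norton, R. A. and Fox, C. (2016). Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals. arXiv:1610.00781.

\bibitem{Polyak} Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} \textbf{4}(5) 1--17.

\bibitem{QJW} Qin, Q., Ju, N. and Wang, G. (2023). Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

\bibitem{Tierney} Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} \textbf{8} 1--9.

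\bibitem{ZS} Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.

\end{thebibliography}

\end{document}
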